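\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pn}{\mathsf P}
\newcommand{\Qn}{\mathsf Q}
\newcommand{\tP}{\tilde P}
\newcommand{\tQ}{\tilde Q}
\newcommand{\tf}{\tilde f}
\newcommand{\norm}[1]{\big\|#1\big\|}
\renewcommand{\d}{\mathrm d}

\begin{document}

\title{On the Minimax Identification of Multidimensional Rational and Cascade Spectra in Polynomial Time}
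\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a spectrum $(P/Q)^\nu$ from $N^d$ samples of a stationary Gaussian field, where $P$ and $Q$ are nonnegative trigonometric polynomials of degree $n$ in $d$ variables. We show that two convex programs return, in polynomial time, a model of the same form and order whose relative error is $O(\sqrt{n^d\log N/N^d})$ outside any fixed fraction of the frequencies. The bound is uniform over the class: $P$ and $Q$ may vanish, nearly cancel, or have no spectral factor. Lower bounds show that, for $n$ at least logarithmic in $N$, the estimator is minimax up to logarithmic factors for every power of the truncated log-spectral error. They also reveal an edge effect that no estimator can remove. Finally, we apply the result to cascades of identical linear systems, which need not be stable.
\end{abstract}

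\section{Introduction}

Let $y_t$, $t\in\Zbb^d$, be a stationary random field observed on a cube of side $N$. Fitting a rational model to its power spectral density $\Phi$ is a classical task in identification. As soon as the model has both poles and zeros, the likelihood is nonconvex. One line of research avoids this difficulty by matching moments. Covariances and cepstral coefficients determine a pole-zero model through a convex program \cite{BEL,Enq}, and this theory has been carried over to random fields \cite{KLR,RKL} and recently to vector processes \cite{ZZ26}. With generalized cepstral coefficients, which are the Fourier coefficients of a power of $\Phi$, the solutions take the form \cite{ZZsiam}
\begin{equation}\label{model}
\Phi=(P/Q)^\nu ,
\end{equation}
where $P$ and $Q$ are nonnegative trigonometric polynomials and $\nu$ is a positive integer. The case $\nu=1$ gives all rational spectra. Larger values of $\nu$ describe cascades of identical subsystems.

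The statistical side of this approach was examined by Zhu and Zorzi \cite{ZZ}. They proved that a rescaled periodogram estimator of the generalized cepstral coefficients is consistent if the spectral components are Gaussian and independent, or weakly correlated. They deduced that \eqref{model} can be identified consistently when $\nu\ge d/2+1$. This is an asymptotic statement about one fixed model with strictly positive $P$ and $Q$. It leaves open the question behind the convex approach: can a tractable method be as accurate as any other method, from a finite record and over the whole model class?

Other results answer parts of this question. For a fixed smooth spectrum, the bias caused by the boundary of the cube can be removed, and likelihood methods are then efficient \cite{Guyon,DK,YB}. These methods require the global optimum of a nonconvex criterion. For $d=1$ there are polynomial-time procedures, such as \cite{SMM} for moving averages, and finite-sample analyses \cite{HMR,TP,BLMY,PE}. The latter involve a stability margin, a condition number, or a condition on the roots. A guarantee free of such quantities was obtained by Ostrovskii \cite{Ost} for a different problem, the denoising of a deterministic solution of an unknown scalar recurrence. We are not aware of any estimator, tractable or not, that has been shown to be uniformly consistent over the class \eqref{model} when $d\ge2$.

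In this paper we give a positive answer for all $d$ and $\nu$. If $P$ and $Q$ have degree $n$, our estimator $\hat\Phi$ has the form \eqref{model} with the same $n$ and $\nu$. With high probability, the fraction of frequencies at which $|\log(\hat\Phi/\Phi)|$ exceeds $\varepsilon\in(0,1]$ is at most
\[
C\,\frac nN\Big(\frac{\log N}{\varepsilon^2}\Big)^{1/d}.
\]
Neither $C$ nor the bound on the running time depends on $P$ and $Q$. Together with two lower bounds, this shows that the minimax risk for the loss $\int\min\{1,|\log(\hat\Phi/\Phi)|\}^p$ is $(n/N)^{\min\{dp/2,1\}}$ up to logarithmic factors, for every $p>0$ and $C\log N\le n\le N$.

The case $d=\nu=1$ is covered, but the two main obstacles arise outside it. First, for $d\ge2$ a nonnegative polynomial usually has no polynomial spectral factor \cite{GW}, so the field need not satisfy any finite recursion driven by white noise. We replace the recursion with a coupling argument (Lemma~\ref{lem_path}). Second, for $\nu\ge2$ one must extract a rational $\nu$-th root of a pilot estimate which is wrong on an unknown set of frequencies. We show that the true model satisfies a family of convex inequalities regardless of that set (Lemma~\ref{lem_root}).

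Several ingredients are borrowed. Clearing the denominator to linearize a rational fit goes back at least to Levy \cite{Levy}. Imposing tests at all scales as constraints is familiar in regression \cite{DaK}. The trace identity for the Christoffel function in Lemma~\ref{lem_regular} is classical, and plays a similar role for $d=1$ in \cite{Ost}.

The rest of the paper runs as follows. Section~\ref{sec_review} collects facts on trigonometric polynomials, and Section~\ref{sec_problem} states the problem. Section~\ref{sec_main} defines the estimator and proves the error bound. Section~\ref{sec_lower} gives the lower bounds. Section~\ref{sec_cascade} treats cascade systems, and Section~\ref{sec_concl} lists what remains open.

\section{Review of Trigonometric Polynomials}\label{sec_review}

Throughout, $c$ and $C$ denote positive constants which depend only on $d$ and $\nu$ and may change from line to line. Numbered constants keep their values. Let $\mu$ be the normalized Lebesgue measure on $\Tbb^d=[0,2\pi)^d$, and write $\int g$ for $\int g\,\d\mu$. The symbol $\|\cdot\|$ denotes the supremum norm of a function on $\Tbb^d$, or the operator norm of a matrix.

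Let $\Cc_L$ be the space of complex trigonometric polynomials
\[
g(\theta)=\sum_{|k|_\infty\le L}g_k\,e^{-i\langle k,\theta\rangle},
\]
which are said to have degree at most $L$. Let $\Pc_L$ be the set of its nonnegative members other than zero. Each $g$ extends to an entire function on $\mathbb C^d$. It also acts as a filter, through $(g*y)_t=\sum_k g_ky_{t-k}$.

We use four classical inequalities, valid for $g,h\in\Cc_L$ and $S\in\Pc_L$:
\begin{align}
&\|\partial_jg\|\le L\|g\|,\qquad |g(\theta+\zeta)-g(\theta)|\le(e^{dL|\zeta|_\infty}-1)\|g\|\quad(\zeta\in\mathbb C^d),\label{bern}\\
&\|S\|\le(L+1)^d\textstyle\int S,\label{fejer}\\
&\|g\|\le3^d\sup\big\{\big|\textstyle\int|w|^2g\big| : w\in\Cc_L,\ \int|w|^2=1\big\},\label{vp}\\
&\|g\|\,\|h\|\le16^{dL}\|gh\|.\label{mahler}
\end{align}
The first line is Bernstein's inequality and its consequence by Taylor expansion. The second is Fej\'er's inequality, applied in each variable. The third holds because $g$ is reproduced by a product of de la Vall\'ee Poussin kernels, each of which is twice a Fej\'er kernel minus another one. For these facts see \cite{Zyg}. The last line follows from the multiplicativity of the Mahler measure \cite{Mah}.

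The \emph{grid} is the set of the $N^d$ Fourier frequencies $2\pi k/N$. It divides $\Tbb^d$ into closed cubes of side $2\pi/N$, which we call \emph{cells}. By \eqref{bern}, a polynomial of degree at most $cN$ attains at least half of its norm at some grid point.

Given $S\in\Pc_s$ and $L\ge s\ge1$, let $\{\varphi_j\}$ be an orthonormal basis of $\Cc_L$ in $L^2(S\,\d\mu)$, and put
\begin{equation}\label{kappa}
\kappa(\theta):=S(\theta)\sum_j|\varphi_j(\theta)|^2=\max_{u\in\Cc_L\setminus\{0\}}\frac{|u(\theta)|^2S(\theta)}{\int|u|^2S}\le(2L+s+1)^d .
\end{equation}
The inequality comes from \eqref{fejer}.

\begin{definition}
The point $\theta$ is \emph{$L$-regular} for $S$ if $\kappa(\theta)\ge L^d/4$.
\end{definition}

Regularity can be checked by solving a linear system. At an $L$-regular point, \eqref{fejer} provides $u\in\Cc_L$ with
\begin{equation}\label{peak}
\norm{|u|^2S}=1,\qquad |u(\theta)|^2S(\theta)\ge4^{-d-1}.
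\end{equation}
In particular $S(\theta)>0$. Most points are regular, whatever the zero set of $S$ may be.

\begin{lemma}\label{lem_regular}
Let $S\in\Pc_s$ and $1\le s\le L\le N/(80d)$. The cells containing a point which is not $L$-regular for $S$ have total measure at most $ds/L$.
\end{lemma}

\begin{proof}
Let $D=(2L+s+1)^d$. We have $\kappa\le D$ and $\int\kappa=(2L+1)^d\ge D(1-ds/(2L))$. By Markov's inequality, $\mu\{\kappa<D/2\}\le ds/L$.

Suppose that a cell contains a point $\theta$ with $\kappa(\theta)\ge D/2$. Take a maximizer $u$ in \eqref{kappa} with $D\int|u|^2S=1$. The polynomial $|u|^2S$ has degree at most $3L$, is bounded by $1$, and is at least $1/2$ at $\theta$. By \eqref{bern} it is at least $1/2-6\pi dL/N\ge1/4$ on the cell. Hence $\kappa\ge D/4$ on the whole cell.
\end{proof}

\section{Problem Statement}\label{sec_problem}

The positive integers $d$, $\nu$ and $n$ are known, and we observe $y_t$ for $t\in\{0,\dots,N-1\}^d$, where $N\ge8$. The spectral measure $\sigma$ is defined by $\E\,y_{t+k}\bar y_t=\int e^{i\langle k,\theta\rangle}\d\sigma(\theta)$.

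\begin{assumption}\label{ass}
The field $y$ is zero-mean, stationary and Gaussian, either real or circular complex. There are $P_0,Q_0\in\Pc_n$ such that
\[
Q_0^\nu\,\d\sigma=P_0^\nu\,\d\mu .
\]
\end{assumption}

Thus the spectral density is $\Phi=(P_0/Q_0)^\nu$. The measure $\sigma$ may also have a singular part on the zero set of $Q_0$, as happens in multidimensional moment problems \cite{KLR,RKL}. The number $n$ is only an upper bound for the true order.

\begin{example}
A Gauss--Markov field with spectrum $1/Q_0$, observed in white noise of variance $s^2$, corresponds to $\nu=1$ and $P_0=1+s^2Q_0$. For $d\ge3$ one may take $Q_0=\sum_j(1-\cos\theta_j)$, which gives the lattice free field and an unbounded spectrum. A cascade of $\nu$ copies of a stable filter $b/a$ corresponds to $P_0=|b|^2$ and $Q_0=|a|^2$.
\end{example}

We measure errors on a relative scale, so that valleys of the spectrum count as much as peaks. For $p>0$ define
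\[
\ell_p(\hat\Phi,\Phi):=\int\min\{1,|\log(\hat\Phi/\Phi)|\}^p .
\]
This is the log-spectral distortion, truncated at level one.

\begin{problem}\label{prob}
Determine the smallest worst-case value of $\E\,\ell_p(\hat\Phi,\Phi)$ under Assumption~\ref{ass}. Decide whether it is attained by an estimator $\hat\Phi=(\hat P/\hat Q)^\nu$ with $\hat P,\hat Q\in\Pc_n$ which can be computed in polynomial time.
\end{problem}

\section{A Convex Estimator with a Uniform Error Bound}\label{sec_main}

We begin with some notation. Set
\[
r:=\nu n,\qquad \Pn:=P_0^\nu,\qquad \Qn:=Q_0^\nu,\qquad M:=\frac N{(\log N)^{1/d}},\qquad \delta_L:=\Big(\frac LM\Big)^{d/2}.
\]
Let $W$ and $W'$ be the sets of lattice points in $[N/4,3N/4]^d$ and $[3N/8,5N/8]^d$, respectively. The empirical output power of a filter $g$ is
\[
\Ec_y(g):=\frac1{|W|}\sum_{t\in W}|(g*y)_t|^2,
\]
and $\Ec'_y(g)$ is defined in the same way with $W'$. Both can be computed from the data if $g$ has degree at most $N/8$. If $h$ has degree at most $N/8$, Parseval's identity gives
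\begin{equation}\label{contract}
\Ec_y'(hg)\le C\|h\|^2\,\Ec_y(g).
\end{equation}

The estimator uses constants $C_1,c_1,c_2,C_2$, which are fixed in this order in the proofs. The scale $L$ is always an integer.

\smallskip\noindent\textbf{(i) Pilot.} Find finitely many $a_j\in\Cc_r$ and $\tP\in\Pc_{2r}$ such that
\begin{equation}\label{prog1}
\Big|\sum_j\Ec_y(ua_j)-\int|u|^2\tP\Big|\le C_1\delta_L\int|u|^2\tP
\qquad\text{for all } r\le L\le c_1M,\ u\in\Cc_L .
\end{equation}
Put $\tQ=\sum_j|a_j|^2$, $\tilde\Phi=\tP/\tQ$ and $\tf=\tilde\Phi^{1/\nu}$.

\smallskip\noindent\textbf{(ii) Root.} Let $\mathcal G_L$ be the set of grid points which are $L$-regular for both $\tP$ and $\tQ$. Find $\hat P,\hat Q\in\Pc_n$ such that
\begin{equation}\label{prog2}
|u(\theta)|^2\,\big|\tf(\theta)\hat Q(\theta)-\hat P(\theta)\big|\le C_2\delta_LL^d\int|u|^2\hat P
\qquad\text{for all } 2r\le L\le c_2M,\ \theta\in\mathcal G_L,\ u\in\Cc_L .
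\end{equation}
Return $\hat\Phi=(\hat P/\hat Q)^\nu$. If $6r>c_2M$, or if either step finds no solution, return $\hat\Phi=1$.

\smallskip
The $a_j$ enter only through the positive semidefinite matrix $A=\sum_ja_ja_j^*$ formed from their coefficient vectors, and they do so linearly. For each $L$, \eqref{prog1} is therefore a pair of linear matrix inequalities in $(A,\tP)$. For each $L$ and $\theta$, the same is true of \eqref{prog2} in $(\hat P,\hat Q)$. Both steps are thus convex feasibility problems.

\begin{remark}
Step (i) matches covariances in a multiplicative sense. Step (ii) matches the power $\Phi^{1/\nu}$ with a tolerance proportional to $\min\{\int|u|^2\hat P: u(\theta)=1\}$, a concave function of the unknown $\hat P$. Relative to $\hat P(\theta)$, the tolerance widens near the zeros of $\hat P$. So the unknown polynomial itself marks the places where the pilot may be wrong, much like the error locator of Welch and Berlekamp \cite{WB}.
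\end{remark}

Our main result is the following.

\begin{theorem}\label{thm_main}
Under Assumption~\ref{ass}, with probability at least $1-N^{-2}$, the estimator satisfies
\begin{equation}\label{main}
\mu\big\{|\log(\hat\Phi/\Phi)|>\varepsilon\big\}\le C\,\frac nN\Big(\frac{\log N}{\varepsilon^2}\Big)^{1/d}\qquad\text{for all }0<\varepsilon\le1,
\end{equation}
whichever solutions are selected in steps (i) and (ii). For fixed $d$ and $\nu$, it can be computed, with $\hat P$ and $\hat Q$ strictly positive, by a number of arithmetic operations, comparisons and root extractions which is bounded by a polynomial in $N$ alone.
\end{theorem}

In particular, the relative error is at most $C\sqrt{n^d\log N/N^d}$ at $99\%$ of the frequencies, as soon as this quantity is below one. The number of parameters is of order $n^d$ and the number of samples is $N^d$, so this is the parametric rate up to the logarithm.

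If $n\ge cM$, the right-hand side of \eqref{main} exceeds one for a suitable $C$. We may therefore assume that $6r\le c_2M$, and in particular that $N$ is large. The proof occupies the rest of the section. Only its first part is probabilistic.

\subsection{Two properties of the sample path}

\begin{lemma}\label{lem_conc}
Let $1\le L\le M$. Let $x$ be a zero-mean stationary Gaussian field, real or circular, with spectral measure $S\,\d\mu$, where $S\in\Pc_L$. With probability at least $1-N^{-4d-8}$,
\[
\Big|\Ec_x(g)-\int|g|^2S\Big|\le C_0\delta_L\int|g|^2S\qquad\text{for all }g\in\Cc_L,
\]
and the same holds for $\Ec'_x$.
\end{lemma}

\begin{proof}
Cut the window with a mesh of width $4L$ into at most $C(N/L)^d$ boxes. For a box $b$, let $H_b$ be the matrix with entries $(\varphi_j*x)_t$, where $t\in b$ indexes the rows and the $\varphi_j$ are as in \eqref{kappa}. Put $Z_b=H_b^*H_b$, so that $\E Z_b=|b|I$. We must show that $\|\sum_b(Z_b-|b|I)\|\le C\delta_LN^d$.

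The matrix $\E H_bH_b^*$ is a multilevel Toeplitz matrix with symbol $\kappa$. Hence both $\|\E H_b^*H_b\|$ and $\|\E H_bH_b^*\|$ are at most $V:=(4L)^d$. Write $H_b=\sum_i\gamma_iA_i$ with independent real standard Gaussians $\gamma_i$. By Wick's formula, $\E Z_b^k$ is a sum of $(2k-1)!!$ terms, one for each pairing.

Each term has norm at most $V^k$; compare \cite{Buch}. To see this, read its $2k$ factors from right to left. At the first occurrence of an index apply the block column $(A_i)_i$ or $(A_i^*)_i$, and at the second apply the block row of the $A_i$ or of the $A_i^*$. In both cases tensor with the identity on the other open indices. Each of these operators has norm at most $\sqrt V$.

It follows that $\|\E Z_b^k\|\le k!(2V)^k$. Summing the exponential series gives
\[
\big\|\E\,e^{\lambda(Z_b-|b|I)}\big\|\le e^{8\lambda^2V^2}\qquad\text{for }|\lambda|\le1/(4V).
\]
The field $x$ is $L$-dependent, so the boxes split by parity into $2^d$ classes, within each of which the $Z_b$ are independent. For independent Hermitian $D\times D$ matrices $X_b$ and $\lambda>0$, the inequality of Ahlswede and Winter \cite{AW} states that
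\[
\Prob\Big\{\lambda_{\max}\Big(\sum_bX_b\Big)\ge s\Big\}\le De^{-\lambda s}\prod_b\|\E\,e^{\lambda X_b}\| .
\]
Apply it in each class with $X_b=\pm(Z_b-|b|I)$, $\lambda=\delta_L/(4V)$ and $s=C'\delta_LN^d$. Since $\delta_L^2(N/L)^d=\log N$, the bound is at most $(2L+1)^dN^{C-cC'}$. A large $C'$ completes the proof.
\end{proof}

Lemma~\ref{lem_conc} controls the output power of the filters divisible by $\Qn$. We also need a lower bound for all other filters, which must exclude that a filter chosen from the data uses the strong components of $y$ to cancel the weak ones.

\begin{lemma}\label{lem_path}
There are $C_1$ and $c_1$ such that $C_1\delta_L\le1/2$ for $L\le c_1M$ and, with probability at least $1-N^{-2}$,
\begin{align}
\Big|\Ec_y(g\Qn)-\int|g|^2\Pn\Qn\Big|&\le\frac{C_1}2\,\delta_L\int|g|^2\Pn\Qn,\label{E1}\\
\norm{|gv|^2\Pn}&\le CL^d\,\norm{|v|^2\Qn}\,\Ec_y(g)\label{E2}
\end{align}
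for all $r\le L\le c_1M$ and all $g,v\in\Cc_L$.
\end{lemma}

\begin{proof}
The field $\Qn*y$ has spectral measure $\Qn^2\d\sigma=\Pn\Qn\,\d\mu$. Thus \eqref{E1} follows from Lemma~\ref{lem_conc} at the scales $2L$, with $C_1=2^{1+d/2}C_0$. Choose $c_1$ so small that $L\le c_1M$ implies $6L\le M$, $C_1\delta_{6L}\le1/2$ and $L\le N/(80d)$. Polynomials of degree at most $5L$ then attain half of their norm on the grid.

Fix $L$ and a deterministic $S\in\Pc_{3L}$ with $S\le\Phi$ almost everywhere. We claim that, with probability at least $1-N^{-d-4}$,
\begin{equation}\label{minorant}
\norm{|g|^2S}\le CL^d\,\Ec_y(g)\qquad\text{for all }g\in\Cc_L .
\end{equation}
If $y$ is real, replace $S$ by its even part, which lies between $S/2$ and $\Phi$. Since $S\,\d\mu\le\d\sigma$, we can realize $y$ as $x+w$, where $x$ and $w$ are independent Gaussian fields and $x$ has density $S$. Let $x'$ be a further independent copy of $x$, and put $y'=x'+w$.

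For a grid point $\phi$ and a small constant $\epsilon_0$, let $B$ be the event that some $g\in\Cc_L$ satisfies
\[
\norm{|g|^2S}=1,\qquad |g(\phi)|^2S(\phi)\ge\tfrac12,\qquad \Ec_y(g)\le\epsilon_0L^{-d}.
\]
Let $B'$ be the same event for $y'$, with a filter $g'$. Given $w$, the two events are independent and equally likely. Therefore $\Prob(B)^2\le\Prob(B\cap B')$.

On $B\cap B'$ consider $h=|g|^2Sg'\in\Cc_{6L}$. The field $w$ cancels in the identity
\[
h*(x-x')=(\bar gg'S)*(g*y)-(|g|^2S)*(g'*y').
\]
The filters $\bar gg'S$ and $|g|^2S$ have norm at most one, so \eqref{contract} gives $\Ec'_{x-x'}(h)\le C\epsilon_0L^{-d}$. On the other hand $|h(\phi)|^2S(\phi)\ge1/8$, so $\int|h|^2S\ge cL^{-d}$ by \eqref{fejer}. For small $\epsilon_0$ these bounds violate the conclusion of Lemma~\ref{lem_conc} for $x-x'$ at the scale $6L$. Hence $\Prob(B)\le N^{-2d-4}$, and a union bound over $\phi$ proves \eqref{minorant}.

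Now, for each $L$ and each grid point $\phi$, let $v_\phi$ maximize $|v(\phi)|$ on the compact set $\{v\in\Cc_L:\||v|^2\Qn\|\le1\}$. The polynomial $S=|v_\phi|^2\Pn$ is deterministic and at most $\Pn/\Qn=\Phi$. With probability at least $1-N^{-3}$, \eqref{minorant} holds for all these $S$. For every $v$ in the compact set we then have
\[
(|gv|^2\Pn)(\phi)\le(|gv_\phi|^2\Pn)(\phi)\le CL^d\,\Ec_y(g).
\]
Taking the maximum over the grid yields \eqref{E2}.
\end{proof}

From now on we work on the event of Lemma~\ref{lem_path}. The remaining arguments use nothing about $y$ except \eqref{E1} and \eqref{E2}.

\subsection{Accuracy of the pilot}

By \eqref{E1}, step (i) is feasible: take the single filter $a_1=\Qn$ and $\tP=\Pn\Qn$. Every solution has $\tQ\ne0$, because $C_1\delta_L<1$. Fix any solution.

\begin{lemma}\label{lem_pilot}
For $r\le L\le c_1M/8$ and $u,v\in\Cc_L$,
\begin{align}
\norm{|u|^2\Qn(\tQ\Pn-\tP\Qn)}&\le C\delta_L\norm{|u|^2\Qn^2\tP},\label{P1}\\
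\norm{|uv|^2\tQ\Pn}&\le C\norm{|v|^2\Qn}\,\norm{|u|^2\tP}.\label{P2}
\end{align}
\end{lemma}

\begin{proof}
Let $w\in\Cc_{6L}$ with $\int|w|^2=1$. We evaluate $X=\sum_j\Ec_y(wu\Qn a_j)$ in two ways. By \eqref{E1} with $g=wua_j$, and by \eqref{prog1} for the filter $wu\Qn$, the number $X$ lies within a factor $1\pm C_1\delta_{8L}$ of each of
\[
I_1=\int|wu|^2\tQ\Pn\Qn,\qquad I_2=\int|wu|^2\Qn^2\tP .
\]
Hence $|I_1-I_2|\le C\delta_LI_2\le C\delta_L\||u|^2\Qn^2\tP\|$. The polynomial on the left of \eqref{P1} has degree at most $6L$, so \eqref{vp} gives \eqref{P1}.

For \eqref{P2}, fix $\theta$ and take $w\in\Cc_L$ with $\int|w|^2=1$ and $|w(\theta)|^2=(2L+1)^d$. Apply \eqref{E2} to $g=wua_j$, evaluate its left-hand side at $\theta$, and sum over $j$. This gives
\[
(|uv|^2\tQ\Pn)(\theta)\le C\norm{|v|^2\Qn}\sum_j\Ec_y(wua_j).
\]
By \eqref{prog1}, the last sum is at most $2\||u|^2\tP\|$.
\end{proof}

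\subsection{Extraction of the root}

The next lemma is the central step. Its hypothesis involves only the pilot, which is known. The true polynomials may degenerate near $\theta$ in any way.

\begin{lemma}\label{lem_root}
There is $c_2>0$ with the following property. If $2r\le L\le c_2M$ and $\theta$ is $L$-regular for $\tP$ and $\tQ$, then
\[
|u(\theta)|^2\,\big|\tf(\theta)Q_0(\theta)-P_0(\theta)\big|\le C\delta_L\norm{|u|^2P_0}\qquad\text{for all }u\in\Cc_L .
\]
\end{lemma}

\begin{proof}
By \eqref{peak} there are $w_1,w_2\in\Cc_L$ such that $K_1=|w_1|^2\tP$ and $K_2=|w_2|^2\tQ$ have norm one and are at least $4^{-d-1}$ at $\theta$. For an integer $m$ with $L\le m\le c_2M$ and a nonzero $u\in\Cc_m$, define
\[
F=|u|^2P_0,\qquad G=\tf\,|u|^2Q_0,\qquad Z=|u^\nu w_2|^2\tQ\Pn,\qquad Y=|u^\nu w_2|^2\tP\Qn .
\]
Then $Z$ and $Y$ are polynomials, $Z=K_2F^\nu$, and $Y=K_2G^\nu$ wherever $\tQ\ne0$. Put
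\[
\Lambda(u):=\norm{K_1Y^2}^{1/(2\nu)}>0 .
\]

\emph{Global bounds.} Apply \eqref{P1} to the filter $|u^\nu w_2|^2\tP w_1$, and \eqref{P2} to the pair of filters $w_1$ and $u^\nu w_1w_2\tP$. Their degrees are at most $(2\nu+4)m$, which is admissible if $c_2$ is small. Using $K_1\le1$, we obtain
\begin{equation}\label{global}
\norm{K_1Y(Z-Y)}\le C\delta_m\Lambda(u)^{2\nu},\qquad \norm{K_1^2Z}\le C\norm{K_1Y}\le C\Lambda(u)^\nu .
\end{equation}
Decrease $c_2$ so that the factor $C\delta_m$ in \eqref{global} is at most $1/2$. This fixes $c_2$. The first inequality then gives $\Lambda^{2\nu}\le2\|K_1YZ\|\le2\Lambda^\nu\|F\|^\nu$, so $\Lambda(u)\le2\|F\|$. It therefore suffices to prove
\begin{equation}\label{claim}
|F(\theta)-G(\theta)|\le C\delta_m\Lambda(u).
\end{equation}

\emph{Local bounds.} By \eqref{bern} there is a small constant $\rho>0$ such that $|K_1|,|K_2|\ge c$ on the complex polydisc $D=\{\zeta:|\zeta-\theta|_\infty\le2\rho/m\}$. Thus $\tP$ and $\tQ$ have no zeros in $D$, and $\tf$ and $G$ extend holomorphically to $D$. Again by \eqref{bern}, a polynomial of degree at most $Cm$ is bounded on $D$ by a constant times its norm. Apply this to $K_1Y^2$, $K_1^2Z$ and $K_1Y(Z-Y)$, and divide by the powers of $K_1$ and $K_2$. With \eqref{global} we get, on $D$,
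\begin{equation}\label{local}
|F|,\,|G|\le C\Lambda(u),\qquad |G^\nu(F^\nu-G^\nu)|\le C\delta_m\Lambda(u)^{2\nu}.
\end{equation}

\emph{A peak polynomial.} Let $J$ be the real cube $\{\phi:|\phi-\theta|_\infty\le\rho/m\}$. We fix a large integer $B$, depending only on $d$ and $\nu$, and put $\eta=B^{-d/2}$. There is $h\in\Cc_{(B-1)m}$ with
\[
h(\theta)=1,\qquad\|h\|\le1,\qquad |h|^2\le\eta\ \text{ outside }J .
\]
Indeed, take the product over the coordinates of the normalized Dirichlet kernels of degree $\lfloor(B-1)m/d\rfloor$ centered at $\theta$, and raise it to the power $d$. Outside $J$ this gives $|h|^2\le(C/B)^{2d}$, which is at most $\eta$ for large $B$.

We now distinguish three cases.

\emph{Case 1: $Bm>c_2M$.} Here $\delta_m\ge c$, so \eqref{claim} follows from the first part of \eqref{local}.

\emph{Case 2: $G(\phi)\ge\eta\Lambda(u)$ for some $\phi\in J$.} Rescale $u$ so that $\Lambda(u)=1$. Restrict all functions to the disc $\{\theta+z(\phi-\theta):|z|\le2\}\subset D$, and regard them as functions of $z$. Write
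\[
G^\nu(F^\nu-G^\nu)=(F-G)R,\qquad R=G^\nu\sum_{i=0}^{\nu-1}F^iG^{\nu-1-i}.
\]
By \eqref{local}, $|R|\le C_R$ for a constant $C_R$. Since $F$ and $G$ are nonnegative at real points, $R(1)\ge\eta^{2\nu-1}$.

Let $\mathrm{av}$ denote the mean over the circle $|z|=2$. The function $\log(|R|/C_R)$ is subharmonic and nonpositive, and the Poisson kernel of the disc at $z=1$ is at least $1/3$. Therefore
\[
\mathrm{av}\log(|R|/C_R)\ge3\log(R(1)/C_R)\ge-C .
\]
By subharmonicity of $\log|F-G|$ and by \eqref{local}, the value of this function at $z=0$ is at most
\[
\mathrm{av}\log|(F-G)R|-\mathrm{av}\log|R|\le\log(C\delta_m).
\]
This is \eqref{claim}.

\emph{Case 3: neither of the above holds.} On $J$ we have $K_1Y^2\le G^{2\nu}\le(\eta\Lambda(u))^{2\nu}$. Replacing $u$ by $uh\in\Cc_{Bm}$ multiplies $K_1Y^2$ by $|h|^{4\nu}$, which is at most $1$ on $J$ and at most $\eta^{2\nu}$ elsewhere. Hence $\Lambda(uh)\le\eta\Lambda(u)$, that is,
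\[
\delta_{Bm}\Lambda(uh)\le\delta_m\Lambda(u).
\]
The values $F(\theta)$ and $G(\theta)$ are unchanged. So \eqref{claim} for $(uh,Bm)$ implies \eqref{claim} for $(u,m)$ with the same constant. After finitely many such replacements we reach Case 1 or Case 2.
\end{proof}

By Lemma~\ref{lem_root} and \eqref{fejer}, we can fix $C_2$ so that $(P_0,Q_0)$ satisfies \eqref{prog2} with $C_2/2$ in place of $C_2$. In particular, step (ii) is feasible.

\subsection{Proof of the error bound}

Let $(\hat P,\hat Q)$ be any solution of \eqref{prog2}. Let $6r\le L\le cM$, where $c\le c_2$ is small. Choose $\tau\in(4C_2\delta_L,5C_2\delta_L)$ so that neither of
\[
\Delta_\pm=\tP\hat Q^\nu-(1\pm\tau)^\nu\tQ\hat P^\nu
\]
vanishes identically. Apply Lemma~\ref{lem_regular} to $\tP$, $\tQ$, $\hat P$, $\Qn^2\tP$, $\Delta_+^2$ and $\Delta_-^2$, all of which lie in $\Pc_{6r}$. After discarding cells of total measure at most $Cn/L$, every remaining point is $L$-regular for all six polynomials. Consider a remaining cell.

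At each of its points, take $u$ as in \eqref{peak} for $S=\Qn^2\tP$. Then \eqref{P1} gives $|\Phi/\tilde\Phi-1|\le C\delta_L$ at that point.

A corner $\theta$ of the cell belongs to $\mathcal G_L$. Insert in \eqref{prog2} the maximizer of \eqref{kappa} for $S=\hat P$. This gives $|\tf\hat Q/\hat P-1|\le4C_2\delta_L<\tau$ at $\theta$, so $\Delta_+(\theta)<0<\Delta_-(\theta)$. The polynomials $\Delta_\pm$ have no zeros in the cell, so these signs persist. Thus $(1-\tau)^\nu<\tilde\Phi/\hat\Phi<(1+\tau)^\nu$ on the cell.

Combining the two estimates, we obtain
\[
\mu\big\{|\log(\hat\Phi/\Phi)|>C\delta_L\big\}\le Cn/L .
\]
Given $\varepsilon\in(0,1]$, take $L=\lfloor c'M\varepsilon^{2/d}\rfloor$ with $c'$ so small that $C\delta_L\le\varepsilon$. If $L\ge6r$, the last display is \eqref{main}. Otherwise the right-hand side of \eqref{main} is at least one for a suitable $C$.

\subsection{Computational cost}

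We use the ellipsoid method \cite{GLS}. It suffices to give a separation procedure, and to show that each feasible set contains a ball of radius $e^{-CN}$ within distance $e^{CN}$ of the origin, in coordinates computable from the data. By \eqref{fejer} and \eqref{mahler},
\begin{equation}\label{slack}
\int|u|^2S\ge e^{-CN}\|u\|^2\|S\|\qquad(u\in\Cc_N,\ S\in\Pc_N).
\end{equation}

For step (i), consider the Hermitian form
\[
\Gamma(a)=\sum_{|k|_\infty\le c_1M}\Ec_y\big(e^{-i\langle k,\cdot\rangle}a\big),\qquad a\in\Cc_r .
\]
The Cauchy--Schwarz inequality gives $\Ec_y(ua)\le\Gamma(a)\int|u|^2$ for every $u$ in \eqref{prog1}. Taking $u=\Qn$ and using \eqref{E1}, we see that $\Gamma$ is positive definite. Express $A$ in a $\Gamma$-orthonormal basis, and scale the true solution so that $\int\tP=1$. It then has $\operatorname{tr}A\le2N^d$. By \eqref{E1} and \eqref{slack}, it satisfies \eqref{prog1} with slack at least $e^{-CN}\|u\|^2$. It therefore remains feasible when we add to $A$ a positive semidefinite matrix, and to $\tP$ a nonnegative polynomial, of norms at most $e^{-C'N}$. These perturbations contain a ball of the required size on which $\tP\ge e^{-C''N}$.

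For step (ii), put $s=(\int\tP/\int\tQ)^{1/\nu}$ and use the variables $(\hat P,s\hat Q)$. By \eqref{peak} and \eqref{mahler}, $\tQ\ge e^{-CN}\|\tQ\|$ on $\mathcal G_L$, so $\tf/s\le e^{CN}$ there. Inequality \eqref{P1} with $u=1$ gives $\|\Qn^2\tP\|\le2\|\Qn\tQ\Pn\|$, and then \eqref{mahler} gives $s\|Q_0\|\le e^{CN}\|P_0\|$. Normalize $\int P_0=1$. The true pair satisfies \eqref{prog2} with slack $e^{-CN}\|u\|^2$. Small nonnegative perturbations again provide the required ball, on which both polynomials are at least $e^{-C''N}$.

There are polynomially many matrix inequalities, each of polynomial size. Gaussian elimination either verifies one of them or returns a violating $u$. It remains to test positivity of the polynomials. For fixed $d$, after a rational parametrization of the circle, positivity on a box can be decided in polynomially many operations \cite{Ren}. If it fails, $O(N)$ bisections locate a point where the polynomial is below $e^{-C''N}$. Evaluation at this point separates the candidate from the ball.

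Hence, on the event of Lemma~\ref{lem_path}, the ellipsoid method finds strictly positive solutions within a fixed polynomial number of steps. We stop it after that number of steps in any case. This completes the proof of Theorem~\ref{thm_main}. \hfill$\square$

\section{Lower Bounds and the Edge Effect}\label{sec_lower}

We now show that \eqref{main} is sharp, up to logarithms, at both ends of the range of $\varepsilon$. The estimators in this section are arbitrary. They need not be rational or computable.

\begin{theorem}\label{thm_lower}
Let $n\le N$. For every estimator $\hat\Phi$ there is a field satisfying Assumption~\ref{ass} for which
\begin{equation}\label{low1}
\E\,\mu\big\{|\log(\hat\Phi/\Phi)|>c(n/N)^{d/2}\big\}\ge c .
\end{equation}
If $n\ge C\log N$, there is also such a field for which
\begin{equation}\label{low2}
\E\,\mu\big\{|\log(\hat\Phi/\Phi)|>1/5\big\}\ge\frac{cn}{N\log N}.
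\end{equation}
In both cases one can take $2^{-\nu}\le\Phi\le2^\nu$ and no singular part.
\end{theorem}

\begin{proof}
Consider two densities bounded below by $2^{-\nu}$, with covariances $\gamma_k$ and $\gamma_k'$. The covariance matrices $\Sigma$ and $\Sigma'$ of the data are at least $2^{-\nu}I$, so the symmetrized Kullback--Leibler divergence is at most $4^\nu\|\Sigma-\Sigma'\|_{\mathrm F}^2$. By Pinsker's inequality, the total variation distance satisfies
\begin{equation}\label{tv}
\mathrm{TV}^2\le CN^d\sum_{|k|_\infty<N}|\gamma_k-\gamma_k'|^2 .
\end{equation}
If $\mathrm{TV}\le1/2$, every test between the two laws has average error probability at least $1/4$. We apply this to the tests given by the sign of $\log\hat\Phi(\theta)$, following the methods of Assouad and Le Cam \cite{Tsy}.

\emph{Proof of \eqref{low1}.} Let
\[
\psi(\theta)=\prod_{i=1}^d\Big|\frac1{n+1}\sum_{k=0}^ne^{ik\theta_i}\Big|^2,
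\]
and let $\psi_j$ be its translate by $2\pi j/(n+1)$, for $j\in(\Zbb/(n+1)\Zbb)^d$. These functions sum to one, and $\int\psi_j^2\le n^{-d}$. By \eqref{bern}, $\psi_j\ge3/4$ on a cube $I_j$ of side $c/n$. The cubes are disjoint and have total measure at least $c$.

For signs $\omega_j$ with $\omega_j=\omega_{-j}$, put
\[
\Phi_\omega=\Big(1+\tau\sum_j\omega_j\psi_j\Big)^\nu,\qquad\tau=c'(n/N)^{d/2}\le\tfrac12 .
\]
These spectra are even, and $\omega_j\log\Phi_\omega>\tau/3$ on $I_j$. Changing the pair $\omega_{\pm j}$ gives $\mathrm{TV}^2\le CN^d\tau^2n^{-d}\le1/4$ for small $c'$, by \eqref{tv} and Parseval's identity. So, if $\omega$ is drawn uniformly, at each $\theta\in I_j$ the sign of $\log\hat\Phi(\theta)$ differs from $\omega_j$ with probability at least $1/4$. Integration over $\theta$ proves \eqref{low1}.

\emph{Proof of \eqref{low2}.} Let $k=\lceil C'\log N\rceil\le n$, $m=\lfloor n/k\rfloor$ and $q=mk/(2N)\le1/2$. Define
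\[
H(\theta)=\Big(\frac{qe^{im\theta_1}}{1-(1-q)e^{im\theta_1}}\Big)^k,\qquad\Phi_\pm=\big(1\pm\tfrac12\operatorname{Re}H\big)^\nu .
\]
Both spectra are even and have the form \eqref{model} with degree $mk\le n$. The function $H$ is the characteristic function of a random variable $T$, equal to $m$ times a sum of $k$ independent geometric variables of mean $1/q$. We have $\E T=2N$. The Chernoff bound for such sums \cite{Jan} gives $\Prob\{|T-2N|>N/\nu\}\le2e^{-ck}$, uniformly in $q$.

The difference $\Phi_+-\Phi_-$ is a linear combination, with bounded coefficients, of the odd powers $(\operatorname{Re}H)^j$ with $j\le\nu$. Each of these is the characteristic function of $\pm T_1\pm\dots\pm T_j$, with independent copies of $T$ and independent signs. If all $|T_i-2N|\le N/\nu$, this sum has modulus at least $N$, because $j$ is odd. Hence the sum in \eqref{tv} is at most $Ce^{-2ck}$, and $\mathrm{TV}\le1/2$ for large $C'$.

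Finally, suppose that $m\theta_1$ is within $q/(2k)$ of $2\pi\Zbb$. Since $\E T/m=k/q$, we have $|1-H|\le1/2$, so $\log\Phi_+>1/5$ and $\log\Phi_-<-1/5$. These frequencies have measure $q/(2\pi k)=m/(4\pi N)$. Integrating the testing bound over them proves \eqref{low2}.
\end{proof}

We can now answer Problem~\ref{prob}. Let $\mathcal R_p$ be the infimum over all estimators of the worst-case value of $\E\,\ell_p$ under Assumption~\ref{ass}.

\begin{corollary}\label{cor}
Let $p>0$ and $n\le N$. If $p>2/d$, assume also that $n\ge C\log N$. Then, with constants which also depend on $p$,
\[
\frac c{\log N}\Big(\frac nN\Big)^{\min\{dp/2,\,1\}}\le\mathcal R_p\le C(\log N)^{1+1/d}\Big(\frac nN\Big)^{\min\{dp/2,\,1\}}.
\]
The estimator of Theorem~\ref{thm_main} attains the upper bound for all $p$ simultaneously.
\end{corollary}

\begin{proof}
We have $\ell_p=\int_0^1p\,\varepsilon^{p-1}\mu\{|\log(\hat\Phi/\Phi)|>\varepsilon\}\,\d\varepsilon$. On the event of Theorem~\ref{thm_main}, the measure is at most $\min\{1,C(n/M)\varepsilon^{-2/d}\}$. The integral is then at most $C(n/M)^{\min\{dp/2,1\}}$, with an extra factor $\log N$ if $p=2/d$. The exceptional event contributes at most $N^{-2}$. The lower bound follows from \eqref{low1} if $p\le2/d$, and from \eqref{low2} otherwise.
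\end{proof}

\begin{remark}
For the quadratic loss, counting parameters suggests the risk $(n/N)^d$. Corollary~\ref{cor} shows that this is false in every dimension $d\ge2$. Up to logarithms the risk is $n/N$, which is the proportion of samples within distance $n$ of the boundary. Thus the edge effect can be removed for a fixed smooth spectrum \cite{Guyon,DK}, but not uniformly over rational spectra, even those bounded above and below.
\end{remark}

\section{Cascade System Identification}\label{sec_cascade}

We return to the identification problem of \cite{ZZ}. Theorem~\ref{thm_main} needs no identifiability condition. When the parameters are identifiable, it gives their rate of convergence, with no relation between $\nu$ and $d$ and with zeros on the torus allowed.

\begin{proposition}
Fix a field satisfying Assumption~\ref{ass}. Suppose that the only real-valued $P,Q\in\Cc_n$ with $PQ_0=P_0Q$ are the multiples of $(P_0,Q_0)$. Normalize the true and estimated pairs by $\int(P+Q)=1$. Then, almost surely,
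\[
\|\hat P-P_0\|+\|\hat Q-Q_0\|=O\big(\sqrt{\log N/N^d}\,\big).
\]
\end{proposition}

\begin{proof}
Here the constants may depend on the model. Put $\varepsilon_N=\sqrt{\log N/N^d}$. By Theorem~\ref{thm_main} and the Borel--Cantelli lemma, for all large $N$ we have $|\hat PQ_0-P_0\hat Q|\le C\varepsilon_N$ on a set of measure at least $1/2$.

A nonzero polynomial vanishes only on a null set. By compactness there is thus $c>0$ such that $\mu\{|g|\le c\}<1/2$ for all $g\in\Cc_{2n}$ with $\|g\|=1$. Hence $\|\hat PQ_0-P_0\hat Q\|\le C\varepsilon_N$. The linear map $(P,Q)\mapsto PQ_0-P_0Q$ is injective on the hyperplane $\int(P+Q)=0$, which contains $(\hat P-P_0,\hat Q-Q_0)$. The claim follows.
\end{proof}

If the data come from an actual cascade, neither Gaussianity nor stationarity is needed.

\begin{proposition}
Let $a$ and $b$ be nonzero polynomials with coefficients indexed by $\{0,\dots,n\}^d$. Let the inputs $e_t$ be independent and symmetric, with $\E|e_t|^2=1$ and $\E|e_t|^{2k}\le K^{2k}(2k-1)!!$ for all $k\ge1$. Suppose that
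\[
(a^\nu*y)_t=(b^\nu*e)_t\qquad\text{for } t\in\{r,\dots,N-1\}^d ,
\]
with arbitrary boundary values. Then Theorem~\ref{thm_main} holds for $\Phi=|b/a|^{2\nu}$, with constants (including those in the estimator) which also depend on $K$.
\end{proposition}

\begin{proof}
First, Lemma~\ref{lem_conc} holds for $x=e$ and $S=1$. Indeed, in the monomial basis $H_b=\sum_se_sA_s$ with zero-one matrices $A_s$, and $\E Z_b=|b|I$. Each entry of $\E Z_b^k$ is at most, in modulus, $K^{2k}$ times the corresponding nonnegative entry for real Gaussian noise. So $\|\E Z_b^k\|\le k!(2K^2V)^k$, and the rest of that proof applies with $K^2V$ in place of $V$.

It remains to verify \eqref{E1} and \eqref{E2}. Put $\alpha=a^\nu$ and $\beta=b^\nu$, so that $\Qn=|\alpha|^2$ and $\Pn=|\beta|^2$. We have $\Ec_y(g\Qn)=\Ec_e(g\bar\alpha\beta)$, which gives \eqref{E1}. By \eqref{fejer}, Lemma~\ref{lem_conc} and \eqref{contract},
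\[
\norm{|gv|^2\Pn}\le CL^d\int|gv\beta|^2\le CL^d\,\Ec_e'(gv\beta)=CL^d\,\Ec_y'(gv\alpha)\le CL^d\norm{|v|^2\Qn}\,\Ec_y(g).
\]
This is \eqref{E2}.
\end{proof}

Thus the gain of a cascade of identical subsystems can be learned at the rate \eqref{main} from one output record, even if the subsystem is unstable or not minimum-phase.

\section{Conclusions}\label{sec_concl}

Convex optimization identifies the whole class $(P/Q)^\nu$, in every dimension and at the prescribed order, with an accuracy and a cost that do not depend on the conditioning of the model. In the range of Corollary~\ref{cor}, no estimator improves the worst-case risk by more than logarithmic factors.

Some questions remain open. We have not determined the exact logarithmic factors, the best form of \eqref{main} for intermediate $\varepsilon$, or the minimax risk for $p>2/d$ when $n$ is below the order of $\log N$. The constants are not optimized, and the ellipsoid method serves only to establish polynomial complexity. Finally, the output is a spectrum. For $d\ge2$, finding a transfer function of order $n$ with the same guarantee, when the true spectrum has one, is a separate problem.

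\end{document}
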